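\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Order-Optimal Block-Sparse Tensor Recovery with Explicit Matrices for Quasi-Polylogarithmic Block Lengths}
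\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study block-sparse tensors with a fixed number $n$ of modes, measured by one matrix per mode, where mode $t$ has $s_t$ blocks of length $d_t$. Call a block support $(K_1,\dots,K_n)$-distributed if, for every set $I$ of modes, each slice along $I$ contains at most $\prod_{t\in I}K_t$ of its blocks. Matrices with $K_td_t$ rows are not injective on any other support. For $d_t\ge\exp(C(\ln\ln s_t)^2)$, we construct in deterministic polynomial time matrices with $O(K_td_t)$ rows from which mixed-norm minimization recovers every tensor with a distributed support. The recovery is stable in the mixed norm under noise and approximate sparsity. For $d_t\ge(K_t\ln s_t)^3$, a second explicit set with $O(K_td_t)$ rows satisfies a computable pairwise coherence condition. Under this condition, a one-pass greedy algorithm recovers all such tensors with Frobenius error at most a constant times the noise. For arbitrary block lengths, $\Theta(K_t(d_t+\ln(es_t/K_t)))$ rows in mode $t$ are necessary and sufficient for stable recovery, with sufficiency shown by a random construction. All constants may depend on $n$. The proofs do not use or establish a two-sided restricted isometry property.
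\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} $n$-mode tensor $\X\in\mathbb{C}^{N_1\times\cdots\times N_n}$ is often accessible only through measurements that act on each mode separately,
\begin{equation}\label{model}
\Y=\Phi(\X)+\N,\qquad \Phi(\X)=\X\times_1\D_1\times_2\cdots\times_n\D_n,
\end{equation}
where $\D_t$ has size $M_t\times N_t$ and $\N$ is noise. In the block-sparse model of Lu, Wang, Gao, Chen and Poor \cite{Lu}, mode $t$ is cut into $s_t$ intervals of length $d_t$, and only $k$ of the resulting blocks are nonzero. There are then $k\prod_td_t$ unknown values and $\prod_tM_t$ measurements. We ask when one can write down a matrix set that guarantees stable recovery with these two numbers of the same order. Existing guarantees meet two obstacles.

The first obstacle is the cost of a guarantee that can be verified. For one mode, random matrices have the block restricted isometry property (RIP) with $O(k(d+\ln(es/k)))$ rows \cite{EM,DU}, but no efficient way to verify this for a given draw is known. For this reason, \cite{Lu} extends block coherence \cite{EKB} to matrix sets. If the blocks are orthonormal and $N_t\ge2M_t$, the block Welch bound \cite{CTX} gives $\max_{i\ne j}\|\D_{t[i]}^{\rm H}\D_{t[j]}\|_2^2\ge d_t/(2M_t)$. The sparsity allowed by \cite[Theorem~2]{Lu} therefore satisfies
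\begin{equation}\label{sqrt}
k<1+\prod_{t=1}^n(2M_t/d_t)^{1/2},
\end{equation}
which is the square root of the desired order. Explicit scalar RIP matrices go beyond the square root \cite{BDFKK} and now reach sparsity $M^{2/3-o(1)}$ \cite{KM}; see \cite{FGI,Young} for the block problem. Explicit expanders give stable recovery without the Euclidean RIP \cite{BGIKS}, but they multiply the number of rows by a factor that grows with the compression ratio. The $\ell_1$ analogue of the RIP for block-sparse vectors is studied in \cite{IR}.

The second obstacle is the shape of the support. Mode-by-mode analyses pay for the full sparsity in every mode \cite{DB,FLS}, for a product set containing the support \cite{CC}, or for a hierarchical set containing it \cite{Roth}. The sides of the smallest product set are the shadow block sparsities of \cite{Lu}, whose product can be $k^n$. Dasarathy, Shah, Bhaskar and Nowak \cite{DSBN} avoided this loss for two modes and scalar entries. They showed that a fixed $p\times p$ matrix with at most $r$ nonzeros per row and column is recovered with high probability from random factors with $O(\sqrt{rp}\log p)$ rows. They left higher orders, and the correct scaling for unequal modes, to future work.

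This paper removes both obstacles, up to constant factors, when $n$ is fixed and the blocks are sufficiently long. The contributions are the following.

\begin{enumerate}
\item We describe the recoverable supports by counting blocks in slices. If $\Phi$ is injective on a support, each slice along a set $I$ of modes holds at most $\prod_{t\in I}M_t/d_t$ of its blocks (\textbf{Theorem~\ref{necessary}}). This leads to the notion of a $\K$-distributed support.

\item For $d_t\ge\exp(C_n(\ln\ln s_t)^2)$, we construct explicit matrices with $O_n(K_td_t)$ rows for which mixed-norm minimization recovers all $\K$-distributed tensors, stably in the mixed norm (\textbf{Theorem~\ref{main}}). Thus one explicit set recovers every support on which any competing set of a given size is injective, with only a constant factor more rows (\textbf{Corollary~\ref{universal}}). To our knowledge, explicit stable recovery with $O(Kd)$ rows at these block lengths is new even for one mode, when $K$ and $s/K$ are unbounded.

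\item We give a computable pairwise coherence condition under which a one-pass greedy algorithm is stable in Frobenius norm (\textbf{Theorem~\ref{greedy}}). For $d_t\ge(K_t\ln s_t)^3$, explicit matrices with $O_n(K_td_t)$ rows satisfy it. On distributed supports, the exponent $1/2$ in \eqref{sqrt} becomes $1$.

\item For all block lengths, we determine the number of rows needed in each mode for stable recovery, up to a factor depending on $n$. It is $K_t(d_t+\ln(es_t/K_t))$, and it is attained by a random construction (\textbf{Theorems~\ref{necessary}} and \textbf{\ref{main}}).
\end{enumerate}

The construction spreads each block over many short pieces and hashes the pieces independently. An ordinary expander matrix sends a full copy of each block through every hash function, so the number of hash functions multiplies the number of rows. Here each hash function receives only one piece, and their number affects only the required block length. The main new step is \textbf{Lemma~\ref{isolation}}, which shows that a product of lossless hash families isolates every distributed support against arbitrary weights.

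Several ingredients are borrowed. Sending the pieces of an encoded block along the edges of an expander goes back to \cite{AEL}. The combination of two bases with an extractor in \textbf{Lemma~\ref{spreading}} follows Indyk \cite{Indyk}; see also \cite{GLR}. The hash families come from standard arguments \cite{WZ,PR}, which we include because we need them in a specific form.

\section{Preliminaries}

\subsection{Notations}

We write $[s]=\{1,\dots,s\}$, $x_+=\max\{x,0\}$ and $\Omega=[s_1]\times\cdots\times[s_n]$, with $N_t=s_td_t$ and $s_t\ge3$. The block of $\X$ at $\bi\in\Omega$ is $\X_{[\bi]}\in\mathbb{C}^{d_1\times\cdots\times d_n}$. For $\Xi\subseteq\Omega$, the tensor $\X_\Xi$ keeps the blocks in $\Xi$ and is zero elsewhere, and $\Xi^c=\Omega\setminus\Xi$. The mixed norm is $\|\X\|_{2,1}=\sum_{\bi}\|\X_{[\bi]}\|_F$. For weights $w$, put $w(\Xi)=\sum_{\bi\in\Xi}w_\bi$.

Throughout, $\K=(K_1,\dots,K_n)$ consists of integers $1\le K_t\le s_t$, with $K_I=\prod_{t\in I}K_t$ and $K_{\min}=\min_tK_t$. The symbol $\E$ is a uniform average over a finite set of seeds. It does not refer to any randomness in the matrices or the tensor. Constants $C$ are absolute, and constants $C_n$ depend only on $n$. A matrix set is \emph{explicit} if, for fixed $n$, each $\D_t$ can be computed deterministically in time polynomial in $N_t$. Entries may involve square roots of rational numbers.

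\subsection{Distributed Supports and Useful Definitions}

\begin{definition}[Distributed support]
For nonempty $I\subseteq[n]$, an \emph{$I$-slice} is a subset of $\Omega$ obtained by fixing the indices of the modes outside $I$. A set $\Xi\subseteq\Omega$ is \emph{$\K$-distributed} if $|\Xi\cap S|\le K_I$ for every nonempty $I$ and every $I$-slice $S$. A tensor is $\K$-distributed if its block support is.
\end{definition}

The name follows \cite{DSBN}. The class contains all supports with shadow block sparsities at most $K_t$, and all $(K_1,\dots,K_n)$-hierarchical supports. It also contains every set of $\prod_tK_t$ indices that differ pairwise in all modes, although each shadow of such a set has size $\prod_tK_t$.

\begin{definition}[Hash family]
A \emph{hash family} consists of maps $h_z:[s]\to[m]$, $z\in[Z]$. We call $z$ a seed and $h_z(i)$ the bucket of $i$. The family is \emph{$(L,\eta)$-lossless} if $\E|h_z(A)|\ge(1-\eta)|A|$ for every $A\subseteq[s]$ with $|A|\le L$. Its \emph{collision coherence} is
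\[
\mu=\max_{i\ne j}\frac{|\{z:h_z(i)=h_z(j)\}|}{Z}.
\]
\end{definition}

Counting colliding pairs gives
\begin{equation}\label{pairs}
|A|-\E|h_z(A)|\le\mu|A|^2/2 .
\end{equation}

\begin{definition}[Spreading family]
Matrices $\V_z\in\mathbb{R}^{p_z\times d}$, $z\in[Z]$, with $p_z\ge0$, form a \emph{$\sigma$-spreading family} of size $P=\sum_zp_z$ if
\[
\sum_{z}\V_z^{\rm T}\V_z=\I,\qquad
\sum_{z\notin B}\V_z^{\rm T}\V_z\succeq\sigma\I\quad\text{for all }B\subseteq[Z]\text{ with }|B|\le\sigma Z.
\]
\end{definition}

\begin{definition}[Measurement matrix]\label{matrix}
A hash family and a spreading family with the same seeds define a matrix $\D\in\mathbb{R}^{mP\times sd}$. Its rows form groups indexed by $(z,b)\in[Z]\times[m]$, and
\[
(\D\mathbf{x})_{z,b}=\sum_{i:\,h_z(i)=b}\V_z\mathbf{x}_{[i]}.
\]
\end{definition}

Each column block satisfies $\D_{[i]}^{\rm T}\D_{[i]}=\I$. The columns therefore have unit norm, as in \cite{Lu}, and the sub-coherence is zero.

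Suppose that each $\D_t$ is built in this way from $(h_{t,z})$ and $(\V_{t,z})$, $z\in[Z_t]$. For $\bz=(z_1,\dots,z_n)$ and a block $\B$, put
\[
h_\bz(\bi)=(h_{1,z_1}(i_1),\dots,h_{n,z_n}(i_n)),\qquad
\B(\bz)=\sqrt{Z_1\cdots Z_n}\;\B\times_1\V_{1,z_1}\cdots\times_n\V_{n,z_n}.
\]
For $\mathcal{G}\in\mathbb{C}^{M_1\times\cdots\times M_n}$, let $\mathcal{G}(\bz,\bb)$ be $\sqrt{Z_1\cdots Z_n}$ times its subtensor in the row groups $(z_t,b_t)$. Then
\begin{equation}\label{buckets}
\Phi(\X)(\bz,\bb)=\sum_{\bj:\,h_\bz(\bj)=\bb}\X_{[\bj]}(\bz),\qquad
\E\sum_\bb\|\mathcal{G}(\bz,\bb)\|_F^2=\|\mathcal{G}\|_F^2.
\end{equation}

\section{Useful Lemmas and Recovery Algorithms}

\subsection{Some Useful Lemmas}

We use three published results.

\begin{fact}[Kashin \cite{Kashin}]\label{kashin}
There is a rational $c_0\in(0,1]$ such that, for every even $\Delta$, some $\F\in\mathbb{R}^{\Delta\times\Delta/2}$ with orthonormal columns satisfies $\|\F\bv\|_1\ge c_0\sqrt{\Delta}\|\bv\|_2$ for all real $\bv$.
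\end{fact}

\begin{fact}[Strong extractors \cite{GUV}; see also \cite{RSW}]\label{guv}
There is an absolute constant $C_0$ with the following property. Let $0<\zeta\le1/2$, and let $\nu,\kappa,v$ be integers with $\nu\ge\kappa\ge C_0\log_2(\nu/\zeta)$ and $1\le v\le5\kappa/6$. There is a polynomial-time map ${\rm Ext}:\{0,1\}^\nu\times[\Delta]\to\{0,1\}^v$, with $\Delta\le(\nu/\zeta)^{C_0}$ a power of two, such that the following holds. If $x$ is uniform on a set of size at least $2^\kappa$, the total variation distance of ${\rm Ext}(x,a)$ from uniform, averaged over $a$, is at most $\zeta$.
\end{fact}

\begin{fact}[{\cite[Chapter~11]{FR}}]\label{width}
Let $\mathbf{A}\in\mathbb{R}^{M\times s}$ and $1\le K\le s$. Suppose that a decoder maps every $\mathbf{Ax}$ to a vector $\hat{\mathbf{x}}$ with $\|\hat{\mathbf{x}}-\mathbf{x}\|_1\le C'\min_{|S|\le K}\|\mathbf{x}_{S^c}\|_1$. Then $M\ge cK\ln(es/K)$, where $c>0$ depends only on $C'$.
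\end{fact}

For weights $w:\Omega\to[0,\infty)$, define the \emph{interference} at $\bi$ by
\begin{equation}\label{interference}
R_\bz(\bi)=\sum_{\bj\ne\bi:\ h_\bz(\bj)=h_\bz(\bi)}w_\bj.
\end{equation}

\begin{lemma}\label{isolation}
Let $1/\eta$ be a positive integer, and let the hash family of mode $t$ be $(K_t/\eta,\eta)$-lossless for every $t$. For all weights $w$ and every $\K$-distributed $\Xi$,
\[
\E\sum_{\bi\in\Xi}\min\{w_\bi,R_\bz(\bi)\}\le2^{n+2}\eta\,w(\Omega).
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{pisolation}.\end{IEEEproof}

The shadows of $\Xi$ may be far larger than the sets on which the individual families are lossless. No joint assumption on the families is made, and they may even be identical.

\begin{lemma}\label{moments}
If the family $(\V_{t,z})$ is $\sigma$-spreading for every $t$, then every block $\B$ satisfies
\[
\E\|\B(\bz)\|_F^2=\|\B\|_F^2,\qquad \E\|\B(\bz)\|_F\ge\sigma^{3n/2}\|\B\|_F.
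\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{pmoments}.\end{IEEEproof}

The next two lemmas supply the families.

\begin{lemma}\label{hash}
Let $s\ge3$ and $1\le L\le s$ be integers, and let $0<\eta\le1/2$.
\begin{enumerate}
\item[(a)] An $(L,\eta)$-lossless family exists with $m=\lceil e^2L/\eta\rceil$ and $Z=\lceil(2+\ln(s/L))/\eta\rceil$.
\item[(b)] For all integers $m\ge1$ and $Z\ge m\log_2s$, a family with $\mu\le4/m$ can be computed in time polynomial in $s,m,Z$.
\item[(c)] For fixed $\eta$, an $(L,\eta)$-lossless family with $m\le10L/\eta$ can be computed in time polynomial in $s$. Its number of seeds is a power of two and is at most $\exp(C_\eta(\ln\ln s)^2)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{phash}.\end{IEEEproof}

\begin{lemma}\label{spreading}
There is an absolute constant $\sigma\in(0,1)$ such that the following hold for all $d,Z\ge1$.
\begin{enumerate}
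\item[(a)] A $\sigma$-spreading family of size $P\le2(d+Z)$ exists.
\item[(b)] If $Z$ is a power of two, a $\sigma$-spreading family of size $P\le C(d+Z^3)$ can be computed in time polynomial in $d$ and $Z$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{pspreading}.\end{IEEEproof}

From now on, $\sigma$ is this constant, and
\begin{equation}\label{constants}
\rho=\sigma^{3n/2},\qquad \eta=1/\lceil2^{n+7}\rho^{-2}\rceil .
\end{equation}

\subsection{Two Decoders and Relations with Existing Algorithms}

The first decoder is the mixed-norm program of \cite{EM}, applied to \eqref{model}:
\begin{equation}\label{program}
\hat\X\in\arg\min\big\{\|\mathcal{W}\|_{2,1}:\ \|\Phi(\mathcal{W})-\Y\|_F\le\epsilon\big\}.
\end{equation}
It needs no knowledge of $\K$ or of the shape of the support.

\begin{algorithm}[h]
\caption{One-pass robust block selection}\label{alg}
\begin{algorithmic}[1]
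\REQUIRE $\Y$, $\K$, and the hash and spreading families.
\STATE For each $\bi\in\Omega$, choose $\U_{[\bi]}\in\arg\min_{\B}\E\|\Y(\bz,h_\bz(\bi))-\B(\bz)\|_F$.
\STATE Set $\hat\Xi=\emptyset$ and scan $\Omega$ in order of nonincreasing $\|\U_{[\bi]}\|_F$. Add $\bi$ to $\hat\Xi$ whenever $\hat\Xi\cup\{\bi\}$ is $\K$-distributed.
\RETURN $\hat\X=\U_{\hat\Xi}$.
\end{algorithmic}
\end{algorithm}

The second decoder is Algorithm~\ref{alg}. Its first step is one second-order cone program per block, and a minimizer exists by \textbf{Lemma~\ref{moments}}. If the norm in that step were squared, the minimizer would be the block correlation used by the T-GBOMP algorithm of \cite{Lu}. Without the square, the estimate tolerates gross errors on a small fraction of the seeds, as in $\ell_1$ decoding \cite{CT} and the median estimate of \cite{CCF}.

\section{Main Results}

We first give necessary and sufficient conditions in the noiseless case, and then error bounds under noise. The last subsection shows that explicit matrices meet the sufficient conditions with the optimal order of rows when the blocks are long enough.

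\subsection{Noiseless Recovery Conditions}

\begin{theorem}\label{necessary}
Let $\D_t\in\mathbb{C}^{M_t\times N_t}$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\Phi$ is injective on the tensors supported in $\Xi$, then $|\Xi\cap S|\le\prod_{t\in I}M_t/d_t$ for every nonempty $I$ and every $I$-slice $S$.
\item[(b)] Suppose that a decoder maps every $\Phi(\X)$ to a tensor $\hat\X$ with $\|\hat\X-\X\|_{2,1}\le C'\|\X_{\Xi^c}\|_{2,1}$ for all $\K$-distributed $\Xi$. Then, for some $c>0$ depending only on $C'$,
\[
M_t\ge cK_t\big(d_t+\ln(es_t/K_t)\big),\qquad t\in[n].
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pnecessary}.\end{IEEEproof}

\begin{theorem}\label{nsp}
Let each $\D_t$ be built from a $\sigma$-spreading family and a $(K_t/\eta,\eta)$-lossless hash family, with $\eta$ as in \eqref{constants}. For every tensor $\Er$ and every $\K$-distributed $\Xi$,
\begin{equation}\label{nspineq}
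\|\Er_\Xi\|_{2,1}\le\tfrac14\|\Er\|_{2,1}+\rho^{-1}\sqrt{|\Xi|}\,\|\Phi(\Er)\|_F .
\end{equation}
In particular, for $\N=\mathbf{0}$ and $\epsilon=0$, every $\K$-distributed tensor is the unique solution of \eqref{program}.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pnsp}.\end{IEEEproof}

\subsection{Noisy Recovery Conditions}

\begin{corollary}\label{stable}
Under the assumptions of \textbf{Theorem~\ref{nsp}}, let $\X$ be arbitrary and let $\|\N\|_F\le\epsilon$. Every solution of \eqref{program} satisfies, for all $\K$-distributed $\Xi$,
\begin{equation}\label{mixedbound}
\|\hat\X-\X\|_{2,1}\le4\|\X_{\Xi^c}\|_{2,1}+8\rho^{-1}\sqrt{|\Xi|}\,\epsilon .
\end{equation}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{pnsp}.\end{IEEEproof}

\begin{theorem}\label{greedy}
Let each $\D_t$ be built from a $\sigma$-spreading family and a hash family with collision coherence
\begin{equation}\label{coherence}
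\mu_t\le\eta^2/K_t .
\end{equation}
For all $\X$, $\N$ and all $\K$-distributed $\Xi$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{frobbound}
\|\hat\X-\X\|_F\le(2+2^{n/2})\left(\frac{6}{\rho}\|\N\|_F+\|\X_{\Xi^c}\|_F+\frac{\|\X_{\Xi^c}\|_{2,1}}{\sqrt{K_{\min}}}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pgreedy}.\end{IEEEproof}

\begin{remark}
Condition \eqref{coherence} is checked by comparing pairs of indices. For $n=1$, the bound \eqref{frobbound} has the form that CoSaMP attains under the RIP \cite{NT}. The Welch bound is not contradicted. The number $\mu_t$ is the ordinary coherence of the binary matrix that lists all the hash values, as in \cite{DeVore}, and that matrix has $m_tZ_t$ rows with both factors of order at least $K_t$. In \textbf{Definition~\ref{matrix}}, the block length absorbs the factor $Z_t$.
\end{remark}

\subsection{Order-Optimal Measurement Matrix Sets}

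\begin{theorem}\label{main}
For every $n$ there is a constant $C_n$ such that the following hold for all $s_t\ge3$, $d_t\ge1$ and $1\le K_t\le s_t$. In each case, the matrices are real and have orthonormal column blocks.
\begin{enumerate}
\item[(a)] There is an explicit matrix set for which \eqref{program} satisfies \eqref{mixedbound}, with
\[
M_t\le C_nK_t\Big(d_t+\exp\big(C_n(\ln\ln s_t)^2\big)\Big).
\]
\item[(b)] There is an explicit matrix set for which \eqref{program} satisfies \eqref{mixedbound} and Algorithm~\ref{alg} satisfies \eqref{frobbound}, with
\[
M_t\le C_nK_t\big(d_t+(K_t\ln s_t)^3\big).
\]
\item[(c)] There is a matrix set for which \eqref{program} satisfies \eqref{mixedbound}, with
\[
M_t\le C_nK_t\big(d_t+\ln(es_t/K_t)\big).
\]
By \textbf{Theorem~\ref{necessary}}(b), this order is optimal in every mode.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pmain}.\end{IEEEproof}

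\begin{corollary}\label{universal}
Let $d_t\ge\exp(C_n(\ln\ln s_t)^2)$ and $M_t'\ge d_t$ for all $t$. There is one explicit matrix set with $M_t\le4C_nM_t'$ that has the following property. If some matrix set with $M_t'$ rows in mode $t$ is injective on the tensors supported in $\Xi$, then \eqref{mixedbound} holds for $\Xi$ with the explicit set.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{pmain}.\end{IEEEproof}

The competing set may be designed for $\Xi$, and its decoder may know $\Xi$ and be arbitrarily unstable.

\begin{remark}
Consider $k$ blocks that differ pairwise in every mode, so that the product of the shadow block sparsities takes its largest value $k^n$. This support is distributed with $K_t=\lceil k^{1/n}\rceil$. At the block lengths of \textbf{Corollary~\ref{universal}}, one explicit set recovers all such tensors from $O_n(k\prod_td_t)$ measurements. In comparison, \eqref{sqrt} requires order $k^2\prod_td_t$, and a guarantee for the whole enclosing product set requires at least $k^n\prod_td_t$.
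\end{remark}

\begin{remark}
Some lower bound on the block length cannot be avoided. By \textbf{Theorem~\ref{necessary}}(b), stable recovery with $O(K_td_t)$ rows forces $d_t\ge c\ln(es_t/K_t)$. The gap between this bound and \textbf{Theorem~\ref{main}}(a) comes mainly from \textbf{Lemma~\ref{hash}}(c). An explicit lossless family with $O(L)$ buckets and polylogarithmically many seeds would lower the required block length to a power of $\ln s_t$.
\end{remark}

\section{Conclusions}

For a fixed number of modes and blocks of length at least $\exp(C_n(\ln\ln s_t)^2)$, slice counts determine, up to a constant factor in each mode, which supports can be recovered from mode-wise measurements. Explicit matrices attain this limit with mixed-norm minimization. For blocks of length at least $(K_t\ln s_t)^3$, they also attain it with a greedy decoder that is stable in Frobenius norm. Our constants grow exponentially with $n$ in each mode and are not intended for small problems. We have not proved a two-sided RIP, or a guarantee for T-GBOMP itself, for these matrices.

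\appendices

\section{Proof of \textbf{Lemma~\ref{isolation}}}\label{pisolation}

\emph{a) A bound on bucket loads.} Let $(h_z)$ be $(L,\eta)$-lossless with $L$ an integer. Let $A$ be a finite set, $\pi:A\to[s]$ a map, and $r\ge1$ an integer. Suppose that $|A|\le rL$ and $|\pi^{-1}(i)|\le r$ for all $i$. Put $\ell_z(b)=|\{a\in A:h_z(\pi(a))=b\}|$. We claim that
\begin{equation}\label{load}
\E\sum_b(\ell_z(b)-r)_+\le\eta|A|.
\end{equation}
List $A$ so that elements with equal images under $\pi$ are consecutive, and deal them cyclically into $r$ piles $A_1,\dots,A_r$. Each pile has at most $L$ elements, and $\pi$ is injective on it. If $\ell_z^p(b)$ is the load from pile $p$, then
\[
\sum_b(\ell_z(b)-r)_+\le\sum_{p=1}^r\sum_b(\ell_z^p(b)-1)_+=\sum_{p=1}^r\big(|A_p|-|h_z(\pi(A_p))|\big).
\]
Averaging over $z$ proves \eqref{load}.

\emph{b) One mode.} We prove the lemma for $n=1$ with the better constant $4\eta$. Let $e_z(b)$ be the total weight in bucket $b$ minus its largest weight. The heaviest element of the bucket has interference $e_z(b)$, and the other elements have total weight $e_z(b)$. Hence
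\begin{equation}\label{onemode}
\sum_{i\in\Xi}\min\{w_i,R_z(i)\}\le2\sum_{b\in h_z(\Xi)}e_z(b).
\end{equation}
Let $\ell_{z,\tau}(b)$ be the number of elements of $A_\tau=\{i:w_i>\tau\}$ in bucket $b$. Then $e_z(b)=\int_0^\infty(\ell_{z,\tau}(b)-1)_+\,d\tau$. For nonempty $A_\tau$, put $r=\lceil\eta|A_\tau|/K_1\rceil$. Since $|h_z(\Xi)|\le K_1$, inequality \eqref{load} with $L=K_1/\eta$ gives
\[
\E\sum_{b\in h_z(\Xi)}(\ell_{z,\tau}(b)-1)_+\le K_1(r-1)+\E\sum_b(\ell_{z,\tau}(b)-r)_+\le2\eta|A_\tau|.
\]
Integrating over $\tau$ bounds the average of \eqref{onemode} by $4\eta w(\Omega)$.

\emph{c) Induction.} Let $n\ge2$. We hash the first mode and discard a small weight of indices, so that each bucket holds a distributed support in the remaining modes. For a given $z_1$, put
\[
\phi(\bi)=(h_{1,z_1}(i_1),i_2,\dots,i_n),\qquad w'_{\mathbf{u}}=\sum_{\phi(\bj)=\mathbf{u}}w_\bj,\qquad R^1(\bi)=w'_{\phi(\bi)}-w_\bi.
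\]
Order $\Xi$ by nonincreasing weight, breaking ties in a fixed way. For nonempty $I\subseteq\{2,\dots,n\}$, call $\bi\in\Xi$ \emph{$I$-late} if there are at least $K_I$ earlier $\bj\in\Xi$ such that $\phi(\bj)$ and $\phi(\bi)$ agree outside $I$. Let $\Lambda$ be the set of indices that are $I$-late for some $I$, and put
\[
\Xi^\circ=\{\bi\in\Xi\setminus\Lambda:\ w_\bi>R^1(\bi)\}.
\]
Each $\bi\in\Xi^\circ$ carries more than half of $w'_{\phi(\bi)}$, so $\phi$ is injective on $\Xi^\circ$. Since late indices were removed, each set
\[
\Xi_b=\{(i_2,\dots,i_n):\ \bi\in\Xi^\circ,\ h_{1,z_1}(i_1)=b\}
\]
is $(K_2,\dots,K_n)$-distributed.

Let $R'(b,\cdot)$ be the interference for the weights $w'_{(b,\cdot)}$ under the hash maps of modes $2,\dots,n$. Then $R_\bz(\bi)=R^1(\bi)+R'(\phi(\bi))$. For $\bi\in\Xi^\circ$, it follows that
\[
\min\{w_\bi,R_\bz(\bi)\}\le\min\{w_\bi,R^1(\bi)\}+\min\{w'_{\phi(\bi)},R'(\phi(\bi))\}.
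\]
For $\bi\in\Xi\setminus(\Lambda\cup\Xi^\circ)$, we have $w_\bi=\min\{w_\bi,R^1(\bi)\}$. Therefore
\begin{equation}\label{three}
\sum_{\bi\in\Xi}\min\{w_\bi,R_\bz(\bi)\}\le\sum_{\bi\in\Xi}\min\{w_\bi,R^1(\bi)\}+w(\Lambda)+\sum_b\sum_{\mathbf{u}\in\Xi_b}\min\{w'_{(b,\mathbf{u})},R'(b,\mathbf{u})\}.
\end{equation}
Part b), applied in each $\{1\}$-slice, bounds the average of the first term by $4\eta w(\Omega)$. For fixed $z_1$, the induction hypothesis, applied for each $b$, bounds the average of the third term by $2^{n+1}\eta w(\Omega)$.

For the second term, fix $I$, a level $\tau\ge0$ and an $(I\cup\{1\})$-slice $S$. Put $A=\{\bi\in\Xi\cap S:w_\bi>\tau\}$ and $\pi(\bi)=i_1$. Since $\Xi$ is distributed, $|A|\le K_1K_I$ and $|\pi^{-1}(i)|\le K_I$. The set $A$ is an initial segment of $\Xi\cap S$, so it has exactly $\sum_b(\ell_{z_1}(b)-K_I)_+$ elements that are $I$-late. By \eqref{load} with $r=K_I$, this number averages to at most $\eta|A|$. Summing over $S$, integrating over $\tau$ and summing over $I$ gives $\E w(\Lambda)\le(2^{n-1}-1)\eta w(\Omega)$.

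The average of \eqref{three} is thus at most $(3+2^{n-1}+2^{n+1})\eta w(\Omega)\le2^{n+2}\eta w(\Omega)$. \hfill$\blacksquare$

\section{Proof of \textbf{Lemma~\ref{moments}}}\label{pmoments}

Consider one mode $t$ and a tensor $\B$ with $\|\B\|_F=1$, whose other modes have arbitrary sizes. Put $a(z)=\sqrt{Z_t}\|\B\times_t\V_{t,z}\|_F$. The two matrix relations that define a spreading family apply to each mode-$t$ fiber of $\B$, real or complex. The first gives $\E a^2=1$. Hence $B=\{z:a(z)>\sigma^{-1/2}\}$ has at most $\sigma Z_t$ elements, and the second gives
\[
\E a\ge\sigma^{1/2}\,\E[a^2\mathbf{1}_{z\notin B}]\ge\sigma^{3/2}.
\]
Applying both conclusions to the modes in turn proves the lemma. \hfill$\blacksquare$

\section{Proof of \textbf{Lemma~\ref{hash}}}\label{phash}

\emph{(a)} Choose all values $h_z(i)$ independently and uniformly. Fix a set of size $a\le L$ and expose its $aZ$ values in turn. Each repeats an earlier value of the same seed with conditional probability at most $a/m$. By the Chernoff bound, there are more than $\eta aZ$ repeats with probability at most
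\[
\big(ea/(\eta m)\big)^{\eta aZ}\le\big(a/(eL)\big)^{\eta aZ}.
\]
There are at most $\big((s/L)(eL/a)\big)^a$ such sets, and $(eL/a)^{\eta Z}\ge e(s/L)(eL/a)$. The total failure probability is at most $\sum_{a\ge1}e^{-a}<1$.

\emph{(b)} Let $c_{ij}$ be the number of seeds at which $i$ and $j$ collide. For independent uniform values, $\sum_{i<j}2^{c_{ij}}$ has expectation at most $s^2e^{Z/m}$. Fix the values one at a time without increasing the conditional expectation. This expectation is a sum of products of factors $1$, $2$ and $1+1/m$, so it is computable in polynomial time. At the end, $c_{ij}\le2\log_2s+(Z/m)\log_2e\le4Z/m$.

\emph{(c)} Identify $[s]$ with a subset of $\{0,1\}^\nu$, where $\nu=\lceil\log_2s\rceil$. Put
\[
\zeta=\eta/(2\nu),\qquad\kappa_0=\lceil\log_2L\rceil,\qquad\kappa_*=4+2C_0\log_2(\nu/\zeta).
\]
While $\kappa_j>\kappa_*$, set $v_j=\lfloor\kappa_j/4\rfloor$ and $\kappa_{j+1}=\kappa_j-v_j$. Take an extractor ${\rm Ext}_j$ from \textbf{Fact~\ref{guv}} with parameters $\nu,\kappa_{j+1},v_j,\zeta$. Since $\frac34\kappa_j\le\kappa_{j+1}\le\frac78\kappa_j$, these parameters are admissible, and the process stops after $J\le\min\{\nu,C\ln\nu\}$ rounds. Finally, take a family from (b) with $m'=\lceil4\cdot2^{\kappa_J}/\eta\rceil$ buckets and the smallest admissible power of two as its number of seeds.

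The hash value is the concatenation of all $J+1$ outputs, with independent seeds. The number of buckets is $2^{\kappa_0-\kappa_J}m'\le10L/\eta$. The number of seeds is a power of two and is at most $(\nu/\eta)^{C(J+1)}\le\exp(C_\eta(\ln\ln s)^2)$.

Let $|A|\le L$. We discard elements so that, before round $j$, the earlier outputs partition the survivors into classes of size at most $2^{\kappa_j}$. This holds for $j=0$. Fix the earlier seeds and a class $A'$. If $|A'|\le2^{\kappa_{j+1}}$, nothing needs to be discarded. Otherwise, \textbf{Fact~\ref{guv}} gives
\[
\E_a\sum_{u\in\{0,1\}^{v_j}}\big(|\{x\in A':{\rm Ext}_j(x,a)=u\}|-2^{-v_j}|A'|\big)_+\le\zeta|A'|.
\]
Since $2^{-v_j}|A'|\le2^{\kappa_{j+1}}$, discarding at most $\zeta|A'|$ elements on average restores the size bound. All rounds together discard at most $\eta|A|/2$ elements on average. The last family has $\mu\le\eta2^{-\kappa_J}$. By \eqref{pairs}, applied to each class, it loses at most another $\eta|A|/2$ distinct values on average. \hfill$\blacksquare$

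\section{Proof of \textbf{Lemma~\ref{spreading}}}\label{pspreading}

The spreading property is preserved by lowering $\sigma$, by deleting the same columns from all members, by taking direct sums of copies, and by merging the seeds into groups of equal size.

\emph{(a)} Take $\F$ from \textbf{Fact~\ref{kashin}}, a unit vector $\bv$, and a set $B$ of at most $c_0^2\Delta/4$ rows. By the Cauchy--Schwarz inequality, $\|(\F\bv)_B\|_1\le c_0\sqrt\Delta/2$. Hence
\begin{equation}\label{erasure}
\|(\F\bv)_{B^c}\|_2\ge\Delta^{-1/2}\|(\F\bv)_{B^c}\|_1\ge c_0/2,
\end{equation}
so the rows of $\F$ are $(c_0^2/4)$-spreading. Use $\Delta=2Z\lceil d/Z\rceil$, keep $d$ columns, and merge the rows into $Z$ equal groups.

\emph{(b)} We find a very small family by search and enlarge it twice.

\emph{Search.} Round the entries of $\F$ to multiples of $c_0/(8\Delta)$. The result $\tilde\F$ satisfies $\|\tilde\F-\F\|_2\le c_0/8$. It has full column rank, and \eqref{erasure} gives $\|(\tilde\F\bv)_{B^c}\|_2\ge(c_0/3)\|\tilde\F\bv\|_2$ for the same sets $B$. These conditions are rank and semidefiniteness tests on rational matrices. Exhaustive search therefore finds a matrix satisfying them in time $\exp(\Delta^{O(1)})$. After its columns are orthonormalized, its rows form a $\sigma_0$-spreading family on $\mathbb{R}^{\Delta/2}$ of size $\Delta$, where $\sigma_0=c_0^2/9$.

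\emph{Enlargement.} Let $\theta\in\{\sigma_0,\sigma_0/4\}$, and let $Z=2^u$ with $u$ larger than an absolute constant. Put $\kappa=\lceil6u/5\rceil$, $\nu=2\kappa+2$ and $Q=2^\nu\le16Z^{12/5}$. \textbf{Fact~\ref{guv}} gives ${\rm Ext}:[Q]\times[\Delta]\to[Z]$ with error $\theta/2$ and $\Delta\le u^{C}$. Suppose that $(\F_a)_{a\in[\Delta]}$ is $\theta$-spreading on $\mathbb{R}^{d'}$ and has size $P'$.

Let $\mathbf{H}$ be the orthogonal Walsh--Hadamard matrix of order $Q$. Define $\V_z$ by stacking
\[
2^{-1/2}\,\mathbf{e}_x^{\rm T}\otimes\F_a\qquad\text{and}\qquad2^{-1/2}\,(\mathbf{e}_x^{\rm T}\mathbf{H})\otimes\F_a
\]
over all $(x,a)$ with ${\rm Ext}(x,a)=z$. This family acts on $\mathbb{R}^{Qd'}$, has size $2QP'$, and satisfies $\sum_z\V_z^{\rm T}\V_z=\I$.

Let $|B|\le\theta Z/4$. Let $A$ be the set of $x$ for which more than $\theta\Delta$ values of $a$ give ${\rm Ext}(x,a)\in B$. Then $|A|<2^\kappa$, since otherwise the uniform distribution on $A$ would contradict the extractor property. For the coordinate projection $\mathbf{P}$ onto $A$, we have $\|\mathbf{PHP}\|_2\le|A|/\sqrt Q\le1/2$. Two orthogonal projections satisfy $\|\mathbf{P}_1+\mathbf{P}_2\|_2\le1+\|\mathbf{P}_1\mathbf{P}_2\|_2$, so $\mathbf{P}+\mathbf{H}^{\rm T}\mathbf{PH}\preceq\frac32\I$. Applying the spreading property of $(\F_a)$ for each $x\notin A$ gives
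\[
\sum_{z\notin B}\V_z^{\rm T}\V_z\succeq\frac\theta2\big(2\I-\mathbf{P}-\mathbf{H}^{\rm T}\mathbf{PH}\big)\otimes\I\succeq\frac\theta4\I .
\]
Thus $(\V_z)$ is $(\theta/4)$-spreading.

\emph{Conclusion.} We may assume that all seed counts exceed the required absolute constant. An extractor seed can be padded with unused bits, and a small $Z$ is obtained by merging seeds. Use the enlargement with $\theta=\sigma_0/4$ to reduce from $Z$ seeds to $\Delta_1\le(\log_2Z)^C$ seeds. Use it again with $\theta=\sigma_0$ to reduce to $\Delta_2\le(\log_2\Delta_1)^C$ seeds. The search for $\Delta_2$ seeds takes time $Z^{o(1)}$.

We obtain a $(\sigma_0/16)$-spreading family of size $8d_0$ on $\mathbb{R}^{d_0}$, where $d_0\le C(Z\Delta_1)^{12/5}\Delta_2\le C'Z^3$. Take $\lceil d/d_0\rceil$ copies and keep $d$ columns. The size is at most $8(d+d_0)$. Both parts of the lemma hold with $\sigma=\sigma_0/16$. \hfill$\blacksquare$

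\section{Proof of \textbf{Theorem~\ref{necessary}}}\label{pnecessary}

\emph{(a)} For each $t\notin I$, fix one coordinate in the block interval that defines $S$. The tensors supported in $\Xi\cap S$ and on these coordinates form a space of dimension $|\Xi\cap S|\prod_{t\in I}d_t$. On this space, $\Phi$ factors through $\bigotimes_{t\in I}\D_t$, which has rank at most $\prod_{t\in I}M_t$. Injectivity gives the claim.

\emph{(b)} Any $K_t$ indices in one $\{t\}$-slice form a distributed set. The decoder is exact on this set, so (a) gives $M_t\ge K_td_t$.

Next, place the entries of $\mathbf{x}\in\mathbb{R}^{s_t}$ in the first entries of the blocks of that slice. The measurements are a function of $\mathbf{Ax}$, where $\mathbf{A}\in\mathbb{R}^{2M_t\times s_t}$ consists of the real and imaginary parts of the first columns of the blocks of $\D_t$. Reading the real parts of the corresponding entries of $\hat\X$ gives a decoder as in \textbf{Fact~\ref{width}}. Hence $2M_t\ge cK_t\ln(es_t/K_t)$. Adding the two bounds and adjusting $c$ completes the proof. \hfill$\blacksquare$

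\section{Proofs of \textbf{Theorem~\ref{nsp}} and \textbf{Corollary~\ref{stable}}}\label{pnsp}

Put $w_\bj=\|\Er_{[\bj]}\|_F$, $a_\bj(\bz)=\|\Er_{[\bj]}(\bz)\|_F$ and $\mathcal{G}=\Phi(\Er)$. Indices of zero weight are omitted from all quotients. By \textbf{Lemma~\ref{moments}}, $\E a_\bj^2=w_\bj^2$ and $\E a_\bj\ge\rho w_\bj$. For any sets $A_\bz\subseteq\Omega$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\E\sum_{\bj\in A_\bz}a_\bj(\bz)\le\big(\E w(A_\bz)\big)^{1/2}\Big(\sum_\bj\frac{\E a_\bj^2}{w_\bj}\Big)^{1/2}=\big(w(\Omega)\,\E w(A_\bz)\big)^{1/2}.
\end{equation}

Let $T_\bz=\{\bi\in\Xi:w_\bi>R_\bz(\bi)\}$. Its elements lie in distinct buckets, since each carries more than half the weight of its bucket. Let $J_\bz$ consist of the other members of those buckets, and put $U_\bz=\Xi\setminus T_\bz$. Then
\begin{equation}\label{lost}
w(J_\bz)+w(U_\bz)=\sum_{\bi\in\Xi}\min\{w_\bi,R_\bz(\bi)\}.
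\end{equation}
By \eqref{buckets} and the triangle inequality,
\[
\sum_{\bi\in\Xi}a_\bi(\bz)\le\sum_{\bi\in T_\bz}\|\mathcal{G}(\bz,h_\bz(\bi))\|_F+\sum_{\bj\in J_\bz}a_\bj(\bz)+\sum_{\bj\in U_\bz}a_\bj(\bz).
\]
The left side averages to at least $\rho w(\Xi)$. The first term on the right involves at most $|\Xi|$ distinct buckets, so it averages to at most $\sqrt{|\Xi|}\|\mathcal{G}\|_F$. By \eqref{cs}, \eqref{lost} and \textbf{Lemma~\ref{isolation}}, the other two terms together average to at most $(2^{n+3}\eta)^{1/2}w(\Omega)$. This is at most $\rho w(\Omega)/4$ by \eqref{constants}. Dividing by $\rho$ proves \eqref{nspineq}.

Now let $\hat\X$ solve \eqref{program} with $\|\N\|_F\le\epsilon$, and put $\Er=\hat\X-\X$. Then $\|\Phi(\Er)\|_F\le2\epsilon$. Since $\X$ is feasible,
\[
\|\X\|_{2,1}\ge\|\X+\Er\|_{2,1}\ge\|\X_\Xi\|_{2,1}-\|\Er_\Xi\|_{2,1}+\|\Er_{\Xi^c}\|_{2,1}-\|\X_{\Xi^c}\|_{2,1}.
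\]
Thus $\|\Er\|_{2,1}\le2\|\Er_\Xi\|_{2,1}+2\|\X_{\Xi^c}\|_{2,1}$. Substituting \eqref{nspineq} proves \eqref{mixedbound}. Exact recovery is the case $\epsilon=0$ and $\X_{\Xi^c}=\mathbf{0}$. \hfill$\blacksquare$

\section{Proof of \textbf{Theorem~\ref{greedy}}}\label{pgreed y}\label{pgreedy}

\emph{a) The block estimates.} Put $T=\Xi\cup\hat\Xi$. The argument is deterministic, so it does not matter that $T$ depends on the data. Set $w_\bj=\|\X_{[\bj]}\|_F$ for $\bj\notin T$ and $w_\bj=0$ for $\bj\in T$. Let $W=w(\Omega)\le\|\X_{\Xi^c}\|_{2,1}$. Call $\bz$ \emph{good for} $\bi\in T$ if the bucket of $\bi$ contains no other element of $T$ and $R_\bz(\bi)\le\eta W/K_{\min}$.

Two indices that differ exactly in the modes of $I$ collide for a fraction at most $\prod_{t\in I}\mu_t\le\eta^2/K_I$ of the seeds. At most $2K_I$ elements of $T$ differ from $\bi$ exactly in these modes. The first requirement therefore fails for a fraction at most $2^{n+1}\eta^2\le\eta$. Also $\E R_\bz(\bi)\le\eta^2W/K_{\min}$, so the second fails for a fraction at most $\eta$. The fraction of bad seeds is thus at most $2\eta\le\rho^2/16$.

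Put $\mathcal{F}_\bi=\U_{[\bi]}-\X_{[\bi]}$ and $\mathcal{Q}_\bi(\bz)=\Y(\bz,h_\bz(\bi))-\X_{[\bi]}(\bz)$. The minimality of $\U_{[\bi]}$, the triangle inequality and \textbf{Lemma~\ref{moments}} give
\begin{align*}
0&\ge\E\big[\|\mathcal{Q}_\bi(\bz)-\mathcal{F}_\bi(\bz)\|_F-\|\mathcal{Q}_\bi(\bz)\|_F\big]\\
&\ge\E\|\mathcal{F}_\bi(\bz)\|_F-2\E\big[\|\mathcal{F}_\bi(\bz)\|_F\mathbf{1}_{\rm bad}\big]-2\E\big[\|\mathcal{Q}_\bi(\bz)\|_F\mathbf{1}_{\rm good}\big]\\
&\ge\frac\rho2\|\mathcal{F}_\bi\|_F-2\Big(\E\big[\|\mathcal{Q}_\bi(\bz)\|_F^2\mathbf{1}_{\rm good}\big]\Big)^{1/2}.
\end{align*}
For a good seed, \eqref{buckets} and the Cauchy--Schwarz inequality give
\[
\|\mathcal{Q}_\bi(\bz)\|_F^2\le2\|\N(\bz,h_\bz(\bi))\|_F^2+\frac{2\eta W}{K_{\min}}\sum_{\bj:\ w_\bj>0,\ h_\bz(\bj)=h_\bz(\bi)}\frac{\|\X_{[\bj]}(\bz)\|_F^2}{w_\bj}.
\]
The indices for which a given seed is good lie in distinct buckets. Summing over $\bi\in T$ and averaging, we obtain
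\[
\|(\U-\X)_T\|_F^2\le\frac{32}{\rho^2}\Big(\|\N\|_F^2+\frac{\eta W^2}{K_{\min}}\Big).
\]
Since $32\eta\le\rho^2$, it follows that
\begin{equation}\label{estimate}
\|(\U-\X)_T\|_F\le\delta:=\frac6\rho\|\N\|_F+\frac{\|\X_{\Xi^c}\|_{2,1}}{\sqrt{K_{\min}}}.
\end{equation}

\emph{b) The selection.} Each $\bi\in\Xi\setminus\hat\Xi$ was rejected because some $I$-slice $S$ containing it already held $K_I$ selected indices. Charge $\bi$ to one such slice. For a charged slice, $|\hat\Xi\cap S|=K_I\ge|\Xi\cap S|$, and hence
\[
|(\hat\Xi\setminus\Xi)\cap S|\ge|(\Xi\setminus\hat\Xi)\cap S|.
\]
Every index of $\hat\Xi\cap S$ was scanned before every index charged to $S$, so its block in $\U$ is at least as large. Each index lies in only one slice for each $I$. Summing over the charged slices gives
\[
\|\U_{\Xi\setminus\hat\Xi}\|_F^2\le(2^n-1)\|\U_{\hat\Xi\setminus\Xi}\|_F^2.
\]
Together with \eqref{estimate}, this yields $\|\X_{\Xi\setminus\hat\Xi}\|_F\le\delta+2^{n/2}(\delta+\|\X_{\Xi^c}\|_F)$. Finally,
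\[
\|\hat\X-\X\|_F\le\|(\U-\X)_{\hat\Xi}\|_F+\|\X_{\Xi\setminus\hat\Xi}\|_F+\|\X_{\Xi^c}\|_F\le(2+2^{n/2})(\delta+\|\X_{\Xi^c}\|_F),
\]
which is \eqref{frobbound}. \hfill$\blacksquare$

\section{Proofs of \textbf{Theorem~\ref{main}} and \textbf{Corollary~\ref{universal}}}\label{pmain}

In each case, $M_t=m_tP_t$ by \textbf{Definition~\ref{matrix}}, and $\eta$ depends only on $n$. Put $L_t=\min\{s_t,K_t/\eta\}$. An $(L_t,\eta)$-lossless family on $[s_t]$ is also $(K_t/\eta,\eta)$-lossless.

\emph{(a)} \textbf{Lemma~\ref{hash}}(c) gives $m_t\le10K_t/\eta^2$ and $Z_t^3\le\exp(C_n(\ln\ln s_t)^2)$. \textbf{Lemma~\ref{spreading}}(b) gives $P_t\le C(d_t+Z_t^3)$. Since $Z_t=s_t^{o(1)}$, the construction takes polynomial time. Apply \textbf{Corollary~\ref{stable}}.

\emph{(b)} Use \textbf{Lemma~\ref{hash}}(b) with $m_t=4K_t/\eta^2$, and let $Z_t$ be the smallest power of two that is at least $m_t\log_2s_t$. Then \eqref{coherence} holds, and by \eqref{pairs} the family is $(K_t/\eta,\eta)$-lossless. \textbf{Lemma~\ref{spreading}}(b) gives $P_t\le C_n(d_t+(K_t\ln s_t)^3)$. Apply \textbf{Corollary~\ref{stable}} and \textbf{Theorem~\ref{greedy}}.

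\emph{(c)} Since $L_t\ge K_t$, \textbf{Lemma~\ref{hash}}(a) gives $m_t\le C_nK_t$ and $Z_t\le C_n\ln(es_t/K_t)$. \textbf{Lemma~\ref{spreading}}(a) gives $P_t\le2(d_t+Z_t)$. Apply \textbf{Corollary~\ref{stable}}.

For \textbf{Corollary~\ref{universal}}, use part (a) with $K_t=\min\{s_t,\lceil M_t'/d_t\rceil\}$. Then $M_t\le2C_nK_td_t\le4C_nM_t'$. It remains to show that $\Xi$ is $\K$-distributed. Given $I$, put $I_0=\{t\in I:K_t=s_t\}$. An $I$-slice is a union of $\prod_{t\in I_0}s_t$ slices along $I\setminus I_0$, which are single points if $I=I_0$. By \textbf{Theorem~\ref{necessary}}(a), each of them contains at most $\prod_{t\in I\setminus I_0}K_t$ elements of $\Xi$. The $I$-slice therefore contains at most $K_I$ elements of $\Xi$. \hfill$\blacksquare$

\end{document}
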